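\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\CH}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\R}{{\mathscr R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\mi}{\leqslant^{-}}
\newcommand{\lo}{\leqslant^{\rm L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newenvironment{proof}{\noindent{\bf Proof}\ \,}{\qquad$\Box$\medskip}

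\begin{document}

\begin{center}
{\Large Minimal ranks of $A-Z$ under $Z\mi A$ and $Z\lo A$:\\
the subspaces on which they agree for every $A\geqslant0$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Let $Z$ range over a real subspace $\cL$ of the $m\times m$ complex Hermitian matrices. We find all $\cL$ such that, for every nonnegative definite $A$, the minimal rank of $A-Z$ is the same whether $Z$ is required to lie below $A$ in the minus or in the L\"owner partial ordering. Up to congruence and an explicit block extension, there are three families: the block diagonal matrices with two blocks, the real symmetric matrices, and the spaces containing all block diagonal matrices with blocks of orders $n-1$ and $1$. We deduce this from a classification of the $\cL$ for which, for every $A$, all L\"owner-maximal solutions leave the same rank. These are exactly the subspaces on which optimizing a trace with any positive definite weight always minimizes the rank. Only two further families occur, the quaternionic Hermitian matrices and the scalar matrices. For $Z=\sum_{i=1}^kB_iX_iB_i^*$ and nonnegative definite $A$, the two minimal ranks agree when $k\leqslant2$, while for $k=3$ they can be $m/2$ and $1$.

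\medskip
\noindent{\bf Mathematics Subject Classifications:} 15A03; 15A39; 15B57; 90C22

\medskip
\noindent{\bf Keywords:} Minus partial ordering; L\"owner partial ordering; shorted matrix; linear matrix inequality; rank minimization; trace heuristic
}

\section{Introduction}

We write $\CH m$ for the real vector space of complex Hermitian matrices of order $m$. The rank, range, conjugate transpose and Moore--Penrose inverse of $A$ are $r(A)$, $\R(A)$, $A^*$ and $A^\dag$. For Hermitian $A$, the numbers of positive and negative eigenvalues are $i_+(A)$ and $i_-(A)$, and $A\geqslant0$ ($A>0$) means that $A$ is nonnegative (positive) definite. The relation $Z\lo A$ means $A-Z\geqslant0$, and $Z\mi A$ means $r(A-Z)=r(A)-r(Z)$. For subspaces $U,W\subseteq\C^m$, put
$$
U\circ W=\spn_{\RR}\{\,uw^*+wu^*\mid u\in U,\ w\in W\,\},\qquad \cH(U)=U\circ U.
$$
Thus $\cH(U)$ consists of the Hermitian matrices with range in $U$, and $U\circ\C^m$ of those that vanish as forms on $U^\perp$. Dimensions are complex for subspaces of $\C^m$ and real for sets of matrices.

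Given a real subspace $\cL\subseteq\CH m$ and $A\in\CH m$, consider the solution sets
\begin{equation}
\cS_1(A)=\{\,Z\in\cL\mid Z\mi A\,\},\qquad \cS_2(A)=\{\,Z\in\cL\mid Z\lo A\,\}.
\end{equation}
Tian \cite{T} parametrized both sets for $\cL=\{BXB^*\mid X=X^*\}$. He showed that $\cS_2(A)$, when nonempty, has a greatest element, and that this element also has maximal rank in $\cS_1(A)$. So the shorted matrix in the L\"owner ordering \cite{AT} is also the shorted matrix in the minus ordering \cite{Mi}. In particular,
\begin{equation}
\min_{Z\in\cS_1(A)}r(A-Z)=\min_{Z\in\cS_2(A)}r(A-Z).
\label{eq}
\end{equation}
We ask which linear matrix expressions can take the place of $BXB^*$ here. In general $\cS_2(A)$ has many maximal elements and no greatest one, but (\ref{eq}) still makes sense. It turns out to depend on the following property.

\begin{definition}
{\rm A subspace $\cL$ is {\it pure} if, for each $A\in\CH m$, the rank $r(A-Z)$ is the same for all $\lo$-maximal elements $Z$ of $\cS_2(A)$.}
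\end{definition}

\begin{definition}
{\rm A subspace $\cX\subseteq\CH n$ is {\it standard} if it is of one of the following types.
\begin{enumerate}
\item[(I)] All Hermitian matrices $\diag(X_1,X_2)$ with fixed block orders $p,q\geqslant0$, where $p+q=n$.
\item[(II)] All real symmetric matrices.
\item[(III)] Any subspace containing the space of type I with $p=n-1$ and $q=1$.
\item[(IV)] All Hermitian matrices of even order $n\geqslant2$ whose $2\times2$ blocks lie in the quaternion algebra
$\HH=\left\{\left[\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right]\mid a,b\in\C\right\}$.
\item[(V)] All real multiples of $I_n$, where $n\geqslant2$.
\end{enumerate}}
\end{definition}

We prove that the pure subspaces are exactly those obtained from standard spaces by the block extension (\ref{form}) below (Theorem \ref{pure}). We then show that (\ref{eq}) holds for every $A\geqslant0$ exactly for the extensions of types I--III (Theorem \ref{main}). Neither theorem makes any assumption on $\cL$.

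Purity is equivalent to exactness of the weighted trace heuristic for all $A$ and all positive definite weights (Lemma \ref{equiv}). Sufficient conditions for trace or nuclear norm minimization to minimize rank are given in \cite{MP,RFP}, and exact recovery of matrices of bounded rank is related to facial geometry in \cite{SC}. For diagonal $Z$, the right-hand side of (\ref{eq}) is Shapiro's form of minimum rank factor analysis; see \cite{NGTB}. The purity of type I is essentially the classical fact that minimal Gaussian realizations of a cross-covariance matrix all have the same dimension \cite{PS}. The unconstrained extremal ranks of $A-BXB^*-CYC^*$ are found in \cite{LT}. Our main task is to prove that the list of five types is complete, and we know of no earlier classification of this kind.

Theorem \ref{main} also involves the condition that the nonnegative definite matrices of $\cL$ be sums of such matrices of rank one. Cones with this property were studied by Hildebrand \cite{H} and classified in the real case by Blekherman, Sinn and Velasco \cite{BSV}. The condition alone does not give (\ref{eq}), as our results show for the diagonal matrices of order $3$.

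Section 2 restates purity in terms of ranges. Section 3 treats subspaces that contain a positive definite matrix. Section 4 gives the general form of a pure subspace and a formula for the minimal rank. Section 5 settles (\ref{eq}) and applies the result to sums $\sum B_iX_iB_i^*$.

\section{Preliminary results}

We start with two known facts on ranks and inertias.

\begin{lemma}[\cite{MS}]\label{minus}
For $A,Z\in\CH m$, the relation $Z\mi A$ holds if and only if $\R(Z)\subseteq\R(A)$ and $ZA^\dag Z=Z$.
\end{lemma}

Applying this to both $Z$ and $A-Z$ shows that
\begin{equation}
A\geqslant0,\ \ Z\mi A\ \ \Longrightarrow\ \ 0\lo Z\lo A.
\label{ml}
\end{equation}
The second fact follows by taking the Schur complement of the upper left block.

\begin{lemma}\label{inertia}
Let $Z=[Z_{ij}]_{i,j=1}^2$ be Hermitian and let $P=\diag(P_1,0)$ with $P_1>0$. For large $t$, the number $i_+(Z-tP)$ equals $i_+(Z_{22})$ if $Z_{22}$ is nonsingular, and equals $r(Z_{12})$ if $Z_{22}=0$.
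\end{lemma}

Fix $\cL$. Write $Y\equiv Y'$ when $Y-Y'\in\cL$, and put
$$
\cL^+=\{Z\in\cL\mid Z\geqslant0\},\qquad \cL_W=\cL\cap\cH(W),
$$
$$
\cQ=\{Q\in\CH m\mid \tr(QZ)=0\text{ for all }Z\in\cL\}.
$$
We regard the elements of $\cQ$ as Hermitian forms. A change of basis acts by $Z\mapsto TZT^*$ and $Q\mapsto(T^*)^{-1}QT^{-1}$, and preserves all the notions below. To {\it work in} $W$ is to identify $W$ with $\C^{\dim W}$ and replace $\cL$ by $\cL_W$. The space $\cQ$ is then replaced by the restrictions of its forms to $W$.

A {\it face} is the range of a matrix in $\cL^+$; these subspaces correspond to the faces of the cone $\cL^+$ \cite{RG}. A sum of faces is a face. An {\it atom} is a minimal nonzero face. A subspace is {\it free} if it contains no atom, so the atoms are also the minimal subspaces that are not free. A vector $x$ is {\it isotropic} if $xx^*\in\cL$, that is, if $x^*Qx=0$ for all $Q\in\cQ$.

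\begin{lemma}\label{faces}
\begin{enumerate}
\item[{\rm(a)}] A nonzero face $C$ is an atom if and only if $\dim\cL_C=1$. In this case we write $\cL_C=\RR P_C$ with $P_C\geqslant0$.
\item[{\rm(b)}] If $W$ is a face, then $\cL_W$ is spanned by the matrices $P_C$ of the atoms $C\subseteq W$.
\item[{\rm(c)}] A subspace $E$ is free if and only if some $Q\in\cQ$ is positive definite on $E$. In particular, freeness is an open condition.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P\in\cL^+$ have range $W$ and let $Z\in\cL_W$. Then $P+tZ\geqslant0$ for small $|t|$, so $\cL_W$ is spanned by its nonnegative definite elements. If $Z\notin\RR P$, then some $P+tZ$ is nonzero, nonnegative definite and of smaller rank than $P$. This gives (a). Subtracting from $P$ the largest possible multiple of some $P_C$ with $C\subseteq W$ lowers its rank, so (b) follows by induction. For (c), work in $E$. By the separation theorem, a space of Hermitian matrices contains no nonzero nonnegative definite matrix exactly when its orthogonal complement contains a positive definite one.
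\end{proof}

Call $Y\geqslant0$ {\it reduced} if $\R(Y)$ is free. Then $Z$ is maximal in $\cS_2(A)$ exactly when $A-Z$ is reduced. Every $Y\geqslant0$ has a {\it reduction}, meaning a reduced $Y_0$ with $Y-Y_0\in\cL^+$. To obtain one, maximize $\tr Z$ on the compact set $\{Z\in\cL^+\mid Z\lo Y\}$ and put $Y_0=Y-Z$. Note that $r(Y_0)\leqslant r(Y)$.

\begin{lemma}\label{equiv}
The following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $\cL$ is pure.
\item[{\rm(b)}] For all $Y,Y'\geqslant0$,
\begin{equation}
Y\text{ reduced},\ \ Y'\equiv Y\ \ \Longrightarrow\ \ r(Y)\leqslant r(Y').
\label{P}
\end{equation}
\item[{\rm(c)}] For all $A\in\CH m$ and $G>0$, every maximizer of $\tr(GZ)$ on $\cS_2(A)$ minimizes $r(A-Z)$ on $\cS_2(A)$.
\end{enumerate}
If they hold, then $\cL_W$ is pure in $W$ for every subspace $W$.
\end{lemma}

\begin{proof}
The existence of reductions shows that (a) and (b) are equivalent. A maximizer in (c) is a maximal element, so (b) implies (c). Assume (c) and let $Y$ be reduced. Choose $Q\in\cQ$ positive definite on $\R(Y)$. Then $G=Q+t(I-YY^\dag)>0$ for large $t$. If $Y'\geqslant0$ and $Y'\equiv Y$, then
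$$
\tr(GY')\geqslant\tr(QY')=\tr(QY)=\tr(GY).
$$
So $Z=0$ is a maximizer for $A=Y$, and (\ref{P}) follows. The last assertion is immediate from (b).
\end{proof}

\section{Pure subspaces that contain a positive definite matrix}

In this section, $\cL$ is pure and contains a positive definite matrix. Both assumptions persist when we work in a nonzero face. Put
$$
c=c(\cL)=\min\{\,i_+(Z)\mid Z\in\cL,\ i_+(Z)>0\,\}.
$$
Lemma \ref{inertia}, applied in $W'$ to matrices of $\cL^+$ with ranges $W'$ and $W$, gives
\begin{equation}
\dim W'-\dim W\geqslant c\qquad\text{for all faces }W\subsetneq W'.
\label{gap}
\end{equation}
Some face has codimension exactly $c$. Indeed, we may assume $I\in\cL$. If $Z\in\cL$ and $i_+(Z)=c$, then the range of $\lambda_{\max}(Z)I-Z$ is a proper face of codimension at most $c$.

The classification rests on two opposing estimates. The first says that $\cL$ is either a line or fairly large.

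\begin{lemma}\label{large}
Let $\dim\cL\geqslant2$. Then $m\geqslant2c$ and
\begin{equation}
\dim\cL\geqslant c(2m-3c)+1.
\label{count}
\end{equation}
If $m\geqslant3$, then $\dim\cL\geqslant5$. If $c=1$, then some atom is a line.
\end{lemma}

\begin{proof}
We may assume $\cL\neq\CH m$. There is a nonzero proper face by Lemma \ref{faces}(a), so $m\geqslant2c$ by (\ref{gap}). There is also a free subspace of dimension $c$. For $c=1$ this follows from $\cL\neq\CH m$. For $c\geqslant2$, all $c$-dimensional subspaces would otherwise be atoms, and two of them with a sum of dimension $c+1$ would contradict (\ref{gap}).

Choose $T\in\cL^+$ with $\dim\ker T=c$. The free $c$-dimensional subspaces $E$ with $E^\perp\cap\ker T=0$ form a nonempty open set. We claim that each of them satisfies
\begin{equation}
\cL\cap(E\circ\C^m)\neq0.
\label{tangent}
\end{equation}
Subtracting a small positive definite element of $\cL$ from $T$ gives a matrix $Z_0\in\cL\setminus\cL^+$ that is positive definite on $E^\perp$. Let $Y\geqslant0$ have range $E$. For small $\varepsilon>0$, the matrix $Y+\varepsilon Z_0$ is positive definite; let $Y_\varepsilon$ be a reduction of it. Purity gives $r(Y_\varepsilon)=c$, and $Y_\varepsilon\neq Y$ because $Z_0\notin\cL^+$.

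The matrices $Y_\varepsilon$ are bounded. Any limit point $Y'$ as $\varepsilon\to0$ satisfies $Y'\geqslant0$ and $Y-Y'\in\cL^+$, so $Y'=Y$ because $E$ is free. Hence $Y_\varepsilon\to Y$. A limit point of $(Y_\varepsilon-Y)/\|Y_\varepsilon-Y\|$ lies in $\cL$ and is tangent at $Y$ to the manifold of Hermitian matrices of rank $c$. That tangent space is $E\circ\C^m$, which proves (\ref{tangent}).

A nonzero matrix $Z$ in (\ref{tangent}) vanishes as a form on $E^\perp$, so $i_\pm(Z)\leqslant c$. It is not semidefinite, since its range would then lie in $E$. Therefore $i_+(Z)=i_-(Z)=c$. Let $\Sigma$ be the set of real lines in $\cL$ spanned by matrices of this inertia. For each such matrix, the $(m-c)$-dimensional subspaces on which it vanishes contain its kernel and are parametrized by the unitary group of order $c$, which has dimension $c^2$. The subspaces $E$ form an open set of real dimension $2c(m-c)$. Counting the dimension of the semialgebraic set of pairs $(E,\RR Z)$ with $\RR Z\in\Sigma$ and $Z\in E\circ\C^m$, we obtain
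$$
2c(m-c)\leqslant c^2+\dim\Sigma.
$$
Since $\dim\Sigma\leqslant\dim\cL-1$, this gives (\ref{count}). If $m>2c$, the determinant vanishes on $\Sigma$ but not on $\cL$, so (\ref{count}) is strict. For $m\geqslant3$ we thus get $\dim\cL\geqslant2m-1\geqslant5$ when $c=1$, and $\dim\cL\geqslant c^2+1\geqslant5$ when $c\geqslant2$.

Finally let $c=1$, and write $Z=xx^*-yy^*$ with $x,y$ independent. As $xx^*+yy^*\equiv2xx^*$, the plane $F=\spn(x,y)$ is not free, by (\ref{P}). It is not an atom because $Z\in\cL_F$ is indefinite. So it contains an atom that is a line.
\end{proof}

The second estimate says that a free hyperplane leaves little room for $\cL$.

\begin{lemma}\label{small}
Let $m\geqslant3$ and $\C^m=U\oplus U'$, where $U$ and $U'$ are nonzero faces. If there is a free hyperplane, then the $(1,2)$ blocks of the matrices of $\cL$ in this decomposition form a space of dimension at most $1$.
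\end{lemma}

\begin{proof}
We first show that the compression of $\cL$ to a plane $N$ is never all of $\CH2$. If it were so for one plane, it would be so for a dense set of planes, since this is the nonvanishing of a polynomial in a basis of $N$. By Lemma \ref{faces}(c), we could then choose $N$ so that $E=N^\perp$ lies in a free hyperplane $E\oplus\C v$. Surjectivity of the compression means $\cL+E\circ\C^m=\CH m$. So the map
$$
\C^{m\times(m-2)}\to\CH m/\cL,\qquad T\mapsto TT^*+\cL
$$
is a submersion at any $T_0$ with range $E$. For small $\varepsilon>0$ we get $T_0T_0^*+\varepsilon vv^*\equiv TT^*$ for some $T$. The left-hand side is reduced of rank $m-1$, which contradicts (\ref{P}).

Now choose bases of $U$ and $U'$ such that $\diag(I,0)$ and $\diag(0,I)$ lie in $\cL$. Take $N=\spn(u,u')$ with $u\in U$ and $u'\in U'$. By the first part, the numbers $u^*Du'$, where $D$ runs over the $(1,2)$ blocks, lie on one real line through $0$. For two such blocks $D_1\neq0$ and $D_2$, the quotient $u^*D_2u'/u^*D_1u'$ is therefore a real-valued holomorphic function of $(\bar u,u')$. It is constant, and so $D_2\in\RR D_1$.
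\end{proof}

\begin{lemma}\label{nofree}
Let $W$ be a direct sum of three one-dimensional atoms, or of a one-dimensional atom and an atom of dimension at least $2$. Then no hyperplane of $W$ is free.
\end{lemma}

\begin{proof}
Work in $W$ and suppose that a hyperplane is free. In the first case, use the three atoms as coordinate axes. The entries $z_{12},z_{13},z_{23}$ are real linear maps from $\cL_W$ to $\C$. By Lemma \ref{small}, any two of them together have rank at most $1$. So the nonzero ones have a common kernel of codimension $1$, and $\dim\cL_W\leqslant4$. In the second case, the block diagonal matrices of $\cL_W$ are spanned by the two matrices $P_C$, and Lemma \ref{small} gives $\dim\cL_W\leqslant3$. Both bounds contradict Lemma \ref{large}.
\end{proof}

Call $\cL$ {\it nondegenerate} if the forms in $\cQ$ have no common nonzero kernel vector. Call $x$ and $y$ {\it $\cQ$-orthogonal} if $x^*Qy=0$ for all $Q\in\cQ$.

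\begin{lemma}\label{mixed}
If $\cL$ is nondegenerate, then either every atom is a line or no atom is a line.
\end{lemma}

\begin{proof}
Suppose that $z\neq0$ is isotropic and that $C$ is an atom of dimension $e\geqslant2$. We first prove that $z$ is $\cQ$-orthogonal to $C$. Work in $W=C\oplus\C z$, with $P_C=\diag(I_e,0)$ and with $z$ as the last basis vector. The forms in $\cQ$ are
$$
Q=\begin{bmatrix}S&h\\h^*&0\end{bmatrix},
$$
where $S$ runs over all traceless Hermitian matrices. By Lemma \ref{nofree}, they all satisfy $i_\pm(Q)<e$.

If some $Q_0\in\cQ$ had $S=0$ and $h\neq0$, we could choose $Q_1\in\cQ$ positive definite on $\ker Q_0$, which is a hyperplane of $C$. Then $i_+(Q_0+\varepsilon Q_1)=e$ for small $\varepsilon>0$, which is impossible. So $Q$ is determined by $S$. Equivalently, $\cH(W)=\cH(C)+\cL_W$.

Let $e\geqslant3$. For $x\in C$, choose $M\in\cH(C)$ with $M\equiv xz^*+zx^*$. For real $t$, let $\lambda_t$ be the least eigenvalue of $xx^*+tM$ on $C$. Then
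$$
(x+tz)(x+tz)^*\equiv xx^*+tM-\lambda_tP_C.
$$
The right-hand side is reduced, since its range is a proper subspace of $C$. By (\ref{P}) it has rank at most $1$, so $\lambda_t$ has multiplicity at least $e-1$. Dividing by $|t|$ and letting $t\to\pm\infty$, we see that both extreme eigenvalues of $M$ on $C$ have multiplicity at least $e-1$. As $2(e-1)>e$, it follows that $M\in\RR P_C$. Thus $xz^*+zx^*\in\cL$ for all $x\in C$, as required.

Let $e=2$. Then $\dim\cQ=3$, and each nonzero $Q\in\cQ$ has rank $2$. Let $k_Q$ span its kernel. Differentiating $\det(Q+tQ')=0$ at $t=0$ for $Q'\in\cQ$ shows that $k_Q$ is isotropic. Recall that $C$ contains no nonzero isotropic vector, and consider the span of all the $k_Q$.

If this span is a plane, then for each nonzero $Q$ it has a basis $k_Q,k_{Q'}$, so $Q$ vanishes on it. The plane then consists of isotropic vectors and meets $C$ nontrivially, a contradiction.

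If the span is $W$, take a basis $k_1,k_2,k_3$ of kernel vectors of forms $Q_1,Q_2,Q_3$. In this basis $Q_i$ has zero diagonal and zero $i$th row and column, so the three forms are a basis of $\cQ$. Rescale $k_2$ and $k_3$ to make the entries of $Q_2$ and $Q_3$ purely imaginary. Then $\det(Q_1+Q_2+Q_3)=0$ makes those of $Q_1$ purely imaginary too. All real combinations of the $k_i$ are now isotropic. They form a real subspace of dimension $3$, which meets $C$ nontrivially since $3+4>6$. This is again a contradiction.

So the forms have a common kernel vector $k\notin C$. A vector $x+tk$ with $x\in C$ is isotropic only when $x=0$. Hence $z\in\C k$, and $z$ is $\cQ$-orthogonal to $C$.

Return to $\C^m$. We have shown that every isotropic vector is $\cQ$-orthogonal to every atom of dimension at least $2$. Let $z'\neq0$ be isotropic and let $f$ be a nonzero linear functional on $C$. The injective map $x\mapsto x+f(x)z'$ on $C$ preserves all forms in $\cQ$, so its image $C'$ is an atom by Lemma \ref{faces}(c). Being $\cQ$-orthogonal to $C$ and $C'$, the vector $z$ is $\cQ$-orthogonal to $z'$. Thus $z$ is $\cQ$-orthogonal to all atoms. They span $\C^m$, which contradicts nondegeneracy.
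\end{proof}

\begin{lemma}\label{quat}
If no atom is a line, then $\cL$ is congruent to a space of type {\rm IV} or {\rm V}.
\end{lemma}

\begin{proof}
If $\dim\cL=1$, we have type V. Assume $\dim\cL\geqslant2$.

{\it Step 1: all atoms are planes.} Let $W$ be a face with $\dim\cL_W\geqslant2$. Put $d=c(\cL_W)$, so that $d\geqslant2$ by Lemma \ref{large}. Suppose that an atom $C$ has codimension $d$ in $W$, and put $e=\dim C\geqslant d$. Work in $W$ and partition matrices according to $C\oplus C^\perp$.

The blocks $Z_{22}$ of the matrices $Z\in\cL_W$ form a space containing a positive definite matrix. This space has dimension $1$. Otherwise it would contain a nonsingular indefinite matrix, and Lemma \ref{inertia} would give $0<i_+(Z-tP_C)<d$. If $Z_{22}=0$, the same lemma shows that the $e\times d$ block $Z_{12}$ has rank $0$ or $d$. Such a $Z$ is therefore determined modulo $\RR P_C$ by the first column of $Z_{12}$. Hence $\dim\cL_W\leqslant2e+2$, and (\ref{count}) gives
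$$
2e(d-1)\leqslant d^2+1.
$$
As $e\geqslant d\geqslant2$, this forces $e=d=2$.

Apply this first to a minimal face $W$ with $\dim\cL_W\geqslant2$. It has a nonzero face $C_0$ of codimension $c(\cL_W)$, which is an atom by minimality. So $\dim C_0=2$, and $c(\cL)=2$. For any other atom $C$, the sum $C+C_0$ is direct by (\ref{gap}). Applying the same argument to this sum gives $\dim C=2$. By (\ref{gap}) again, an atom that meets a face nontrivially is contained in it.

{\it Step 2: the sum of two atoms.} Let $W=C\oplus C'$, with bases such that $P_C=\diag(I_2,0)$ and $P_{C'}=\diag(0,I_2)$. By Step 1, both diagonal blocks of a matrix in $\cL_W$ are scalar, so
$$
\cL_W=\left\{\begin{bmatrix}sI_2&D^*\\D&tI_2\end{bmatrix}\ \middle|\ s,t\in\RR,\ D\in\cD\right\}
$$
for a real space $\cD$. Each $D\in\cD$ is a multiple of a unitary matrix. Otherwise, taking $s=-1$ and $-t$ strictly between the eigenvalues of $DD^*$ would give $i_+=1$. The atoms in $W$ are therefore $C'$ and the graphs $\{(x,Dx)\mid x\in\C^2\}$ with $D\in\cD$.

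Lemma \ref{large} gives $\dim\cD\geqslant3$, so by Lemma \ref{small} every hyperplane of $W$ contains an atom. Using the hyperplanes $\{(x,y)\mid y_1=a^*x\}$, we see that every row $a^*$ is the first row of some $D\in\cD$. This $D$ is unique, so $\dim\cD=4$.

Suppose that $I_2\in\cD$, which can be arranged by a unitary change of basis in $C'$. For $D\in\cD$, both $D^*D$ and $(I_2+D)^*(I_2+D)$ are scalar, and hence so is $D+D^*$. Thus $\cD$ is the sum of $\RR I_2$ and a three-dimensional space of skew-Hermitian matrices with scalar squares. Each of these is scalar or traceless. A vector space is not a union of two proper subspaces, so all of them are traceless. Hence $\cD=\HH$. In particular, every vector of $W$ lies in an atom contained in $W$.

{\it Step 3: the whole space.} By Step 1, we can write $\C^m=C_1\oplus\dots\oplus C_l$ with atoms $C_i$ whose matrices $P_{C_i}$ are the coordinate projectors. Let $\cD_{ij}$ be the space of Step 2 for $C_i\oplus C_j$. Choose the bases so that $\cD_{1j}=\HH$ for all $j>1$. Then the graph $G_j$ of the identity matrix in $C_1\oplus C_j$ is an atom.

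For $1<i<j$, the plane $G=(G_i+G_j)\cap(C_i+C_j)$ is the graph of $-I_2$ in $C_i\oplus C_j$. A nonzero vector of $G$ lies in an atom of $G_i+G_j$ and in an atom of $C_i+C_j$. These two atoms coincide, so they equal $G$. Thus $-I_2\in\cD_{ij}$, and $\cD_{ij}=\HH$.

It follows that $\cL$ contains the space of type IV. Every vector lies in the range of a nonnegative definite matrix of rank $2$ from that space. Distinct atoms meet trivially, so these ranges are all the atoms of $\cL$. By Lemma \ref{faces}(b), the two spaces are equal.
\end{proof}

\begin{lemma}\label{lines}
If $\cL$ is nondegenerate and every atom is a line, then $\cL$ is congruent to a space of type {\rm I}, {\rm II} or {\rm III}.
\end{lemma}

\begin{proof}
Let $\cN$ be the set of isotropic vectors. By Lemma \ref{faces}(b), $\cN$ spans $\C^m$ and the matrices $xx^*$ with $x\in\cN$ span $\cL$. For $m\leqslant2$, a basis in $\cN$ exhibits type III, so let $m\geqslant3$.

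Let $b(x,y)$ denote the function $Q\mapsto x^*Qy$ on $\cQ$. It is a linear element of the ring of complex-valued polynomial functions on $\cQ$, which is a unique factorization domain, and $b(y,x)=\overline{b(x,y)}$. For $x,y,z\in\cN$, the Gram matrix of any $Q\in\cQ$ on $x,y,z$ is singular. Otherwise the vectors would be independent, and $Q$ or $-Q$ would be positive definite on a hyperplane of their span, against Lemma \ref{nofree}. Expanding the determinant gives
\begin{equation}
b(x,y)\,b(y,z)\,b(z,x)=-\,b(y,x)\,b(z,y)\,b(x,z)\qquad(x,y,z\in\cN).
\label{cubic}
\end{equation}

{\it Case 1: $\cN$ contains no plane.} Then $b(x,y)\neq0$ for independent $x,y\in\cN$. Take a basis $v_1,\dots,v_m$ in $\cN$, and let $x,y,z$ be three of its members. By (\ref{cubic}), $b(x,z)$ is a constant multiple of $b(y,z)$, $b(x,y)$ or $b(z,x)$.

In the first case, rescale $y$ so that $b(x,z)=b(y,z)$. Then (\ref{cubic}) gives $b(x,y)+b(y,x)=0$. So $x-y$ is isotropic and $\cQ$-orthogonal to $z$, and $\cN$ contains a plane. The second case is excluded in the same way, using $y-z$ and $x$. Hence $b(x,z)$ is proportional to its conjugate, and so to a real-valued function.

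Rescale $v_2,\dots,v_m$ to make every $b(v_1,v_j)$ purely imaginary. By (\ref{cubic}), every $b(v_i,v_j)$ is then purely imaginary, so $\RR^m\subseteq\cN$ in this basis. If $u+iv\in\cN$ with $u,v$ real, then $b(u,v)=0$, so $u$ and $v$ are dependent. Thus $\cN$ consists of the complex multiples of real vectors, and $\cL$ has type II.

{\it Case 2: there are nonzero vectors $w\in\cN$ and $a$ with $Qw\in\C a$ for all $Q\in\cQ$.} Write $Qw=\beta(Q)a$. Nondegeneracy gives $\beta\neq0$, and so $w$ lies in the hyperplane $U=a^\perp$. If $y,z\in\cN$ and $y^*a=z^*a=1$, then (\ref{cubic}) for $w,y,z$ gives $b(y,z)+b(z,y)=0$, so $y-z\in\cN$. Since $\cN$ spans $\C^m$, it follows that $\cN\cap U$ spans $U$.

Fix $y\in\cN$ with $y^*a=1$, and let $u,u'\in\cN\cap U$. For all $s,t\in\C$, the vectors $u+sw$ and $u'+tw$ are isotropic. Apply (\ref{cubic}) to $y$ and these two vectors. The coefficient of $s\bar t$ gives $|\beta|^2b(u,u')=0$. So $b$ vanishes on $U\times U$. Thus $\cL$ contains $\cH(U)$ and $yy^*$, and has type III.

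{\it Case 3: $\cN$ contains a plane $F=\spn(x_1,x_2)$, and Case 2 does not occur.} Regard $\tau(y)=(b(x_1,y),b(x_2,y))$ as a vector over the field of rational functions on $\cQ$. Divide the set $\cN_F=\{y\in\cN\mid\tau(y)\neq0\}$ into classes according to the line spanned by $\tau(y)$.

There are at least two classes. Otherwise, since $\cN$ spans $\C^m$, all the matrices $[\,Qx_1,\,Qx_2\,]$ would have rank at most $1$. They are closed under addition, so any two nonzero ones would share a row space or a column space. Consequently all would share a row space, or all would share a column space. The former contradicts nondegeneracy, and the latter is Case 2.

Let $y$ and $z$ lie in different classes. For $Q$ in a dense subset of $\cQ$, the pair $(x^*Qy,\,x^*Qz)$ takes all values in $\C^2$ as $x$ runs over $F$. So (\ref{cubic}) forces $b(y,z)=0$, and $y+z\in\cN$. If $y'$ is in the class of $y$, then $z$ and $y+z$ both lie in classes other than that of $y'$. Hence $y'$ is $\cQ$-orthogonal to both, and so to $y$. We conclude that $V_2=\spn\cN_F$ is contained in $\cN$.

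Now $F'=\spn(y,z)$ is a plane in $\cN$, and $x_1,x_2$ lie in different classes of $\cN_{F'}$. The same argument shows that $V_1=\spn\cN_{F'}$ is contained in $\cN$. If $w\in\cN$ belongs to neither $\cN_F$ nor $\cN_{F'}$, then $w+y\in\cN$ and $\tau(w+y)=\tau(y)\neq0$, so $w\in V_2$. Therefore $\cN=V_1\cup V_2$ and $\cL=\cH(V_1)+\cH(V_2)$. Nondegeneracy gives $V_1\cap V_2=0$, so $\cL$ has type I.
\end{proof}

\section{General form of a pure subspace}

We now drop all assumptions on $\cL$. The spaces of types I, II and IV are the fixed spaces of the involutions
$$
\sigma(X)=\diag(I_p,-I_q)\,X\diag(I_p,-I_q),\qquad \sigma(X)=\overline X,\qquad \sigma(X)=J\overline XJ^*,
$$
respectively, where $J$ is a direct sum of copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For a standard space $\cX$ and $X\in\CH n$, put
$$
\rho(X)=\begin{cases}
\frac12\,r(X-\sigma(X))&\text{for types I, II and IV},\\
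0\text{ if }X\in\cX,\text{ and }1\text{ otherwise}&\text{for type III},\\
r(X-\lambda_{\min}(X)I_n)&\text{for type V}.
\end{cases}
$$

\begin{theorem}\label{pure}
Let $\cL$ be a real subspace of $\CH m$.
\begin{enumerate}
\item[{\rm(a)}] $\cL$ is pure if and only if there are a matrix $B\in\C^{m\times n}$ of rank $n\geqslant0$, a standard space $\cX\subseteq\CH n$ and a subspace $K$ with $K\cap\R(B)=0$ such that
\begin{equation}
B\cX B^*+K\circ V\ \subseteq\ \cL\ \subseteq\ B\cX B^*+K\circ\C^m,\qquad V=K\oplus\R(B).
\label{form}
\end{equation}
\item[{\rm(b)}] In this case, form a basis of $\C^m$ from a basis of $K$, the columns of $B$ and further vectors, and write $A=[A_{ij}]_{i,j=1}^3$ accordingly. If $\cS_2(A)$ is nonempty, then
\begin{equation}
\min_{Z\in\cS_2(A)}r(A-Z)=r(A_{33})+\rho(A_{22}-A_{23}A_{33}^\dag A_{32}),
\label{formula}
\end{equation}
and the minimum is attained at every maximal element of $\cS_2(A)$.
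\end{enumerate}
\end{theorem}

In the basis of (b), condition (\ref{form}) says that $\cL$ contains all Hermitian matrices of the first form below and consists of matrices of the second form:
$$
\begin{bmatrix}*&*&0\\ *&X&0\\0&0&0\end{bmatrix},\qquad
\begin{bmatrix}*&*&*\\ *&X&0\\ *&0&0\end{bmatrix},\qquad X\in\cX.
$$

\begin{proof}
The function $\rho$ is constant on cosets of $\cX$. We first check that $r(Y)=\rho(Y)$ whenever $Y$ is reduced for $\cX$. For types I, II and IV, the orthogonal projector onto $\R(Y)\cap\R(\sigma(Y))$ is fixed by $\sigma$, so it lies in $\cX$ and must vanish. Hence $r(Y-\sigma(Y))=2r(Y)$. For type III, $\R(Y)$ meets a hyperplane trivially, so $r(Y)\leqslant1$, and $Y\in\cX$ only if $Y=0$. For type V, $Y$ is singular, so $\lambda_{\min}(Y)=0$.

Assume (\ref{form}), let $Y\equiv A$ be reduced, and put $Y'=Y_{22}-Y_{23}Y_{33}^\dag Y_{32}$. Since $\cH(K)\subseteq\cL$, we have $\R(Y)\cap K=0$. So deleting the first block row and column of $Y$ preserves its rank, and
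$$
r(Y)=r(Y_{33})+r(Y').
$$
The Schur complement of $Y_{33}$ in $Y$, padded with zeros, has the form $FF^*\lo Y$, where $F$ has block rows $F_1,F_2,0$ and $F_2F_2^*=Y'$. If $Y'$ were not reduced for $\cX$, some nonzero $F_2GF_2^*$ with $G\geqslant0$ would lie in $\cX$. Then $FGF^*$ would be a nonzero element of $\cL^+$ with range in $\R(Y)$, which is impossible. Hence $r(Y')=\rho(Y')$. Since $Y_{33}=A_{33}$, $Y_{23}=A_{23}$ and $Y_{22}-A_{22}\in\cX$, the rank of $Y$ is the right-hand side of (\ref{formula}). This proves purity, and (b) follows from (\ref{P}).

Conversely, let $\cL$ be pure. Let $V$ be its largest face, choose $P\in\cL^+$ with range $V$, and let $K$ be the largest subspace of $V$ with $K\circ V\subseteq\cL$. Partition $Z\in\cL$ according to $V\oplus V^\perp$, and put $d=\dim V^\perp$. Passing to a reduction never changes the $(2,2)$ block.

Suppose that $Z_{22}\neq0$. After a change of sign, $u^*Z_{22}u>0$ for some unit vector $u$. The matrix $Y=\diag(0,I_d-uu^*)$ has rank $d-1$. For small $\varepsilon>0$ and then large $s$, we have $Y+\varepsilon Z+sP>0$. A reduction of this matrix has rank at least $d$, against (\ref{P}). So $Z_{22}=0$.

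For an arbitrary matrix $M$ of the size of $Z_{12}$, now take
$$
Y=\begin{bmatrix}MM^*&M\\M^*&I_d\end{bmatrix},\qquad r(Y)=d.
$$
For large $s$ we have $Y+Z+sP\geqslant0$. A reduction of this matrix has rank at most $d$ by (\ref{P}), so the Schur complement of its block $I_d$ vanishes. This says that
$$
Z_{11}-Z_{12}Z_{12}^*-MZ_{12}^*-Z_{12}M^*\in\cL_V\qquad\text{for every }M.
$$
Varying $M$ gives $\R(Z_{12})\subseteq K$, and then $Z_{11}\in\cL_V$. Thus $\cL\subseteq\cL_V+K\circ\C^m$.

Finally, write $V=K\oplus U$. Then $\cH(V)=\cH(U)\oplus(K\circ V)$, so $\cL_V=\cL_U+K\circ V$. If $U=0$, take $n=0$. Otherwise work in $U$. The space $\cL_U$ is pure, and it contains a positive definite matrix, namely the component of $P$ in $\cH(U)$. It is nondegenerate, since a nonzero $k\in U$ with $\C k\circ U\subseteq\cL$ could be added to $K$. By Lemmas \ref{mixed}--\ref{lines}, $\cL_U=B\cX B^*$ for a standard space $\cX$ and a matrix $B$ whose columns are a basis of $U$. This gives (\ref{form}).
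\end{proof}

\section{Equality of the minimal ranks in the minus and L\"owner partial orderings}

We can now answer the question of Section 1.

\begin{theorem}\label{main}
For a real subspace $\cL\subseteq\CH m$, the following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] Equality {\rm(\ref{eq})} holds for every $A\geqslant0$.
\item[{\rm(b)}] $\cL$ is pure and all its atoms are lines.
\item[{\rm(c)}] $\cL$ satisfies {\rm(\ref{form})} with $\cX$ of type {\rm I}, {\rm II} or {\rm III}.
\end{enumerate}
In this case, for $A\geqslant0$, every $\mi$-maximal element of $\cS_1(A)$ is a $\lo$-maximal element of $\cS_2(A)$, and both sides of {\rm(\ref{eq})} are given by {\rm(\ref{formula})}.
\end{theorem}

\begin{proof}
Assume (a). If $Y$ is reduced, then $\cS_1(Y)=\{0\}$ by (\ref{ml}), so (\ref{eq}) for $A=Y$ gives (\ref{P}). Suppose that $C$ is an atom with $\dim C\geqslant2$, and take $A=P_C+xx^*$ with $0\neq x\in C$. Then $\cS_1(A)\subseteq\RR P_C$. A nonzero element of $\cS_1(A)$ would have the same rank as $A$ and hence equal $A$, which is impossible. So the left-hand side of (\ref{eq}) is $\dim C$, while the right-hand side is at most $1$. This proves (b).

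Assume (b). Let $A\geqslant0$, so that $\cS_1(A)\subseteq\cS_2(A)$ by (\ref{ml}). Let $Z$ be $\mi$-maximal in $\cS_1(A)$, for instance of maximal rank, and put $Y=A-Z$. If $Y$ is not reduced, its range contains an isotropic vector $z\neq0$. By Wedderburn's rank reduction formula, the matrix
$$
Z'=Z+\frac{zz^*}{z^*Y^\dag z}\in\cL
$$
satisfies $r(A-Z')=r(Y)-1$. Hence
$$
r(A)\leqslant r(Z')+r(A-Z')\leqslant(r(Z)+1)+(r(Y)-1)=r(A).
$$
Equality holds throughout, so $Z\mi Z'\mi A$, against maximality. Thus $Y$ is reduced. By (\ref{P}), this proves (a) and the last assertion.

To compare (b) and (c), assume (\ref{form}). Every atom of $\cL$ lies in $V$. An atom that meets $K$ nontrivially is a line. If $E\subseteq V$ and $E\cap K=0$, the projection $\pi$ onto the second block of coordinates identifies $\cL_E$ with $\cX_{\pi E}$. So $E$ is an atom of $\cL$ exactly when $\pi E$ is an atom of $\cX$. It follows that all atoms of $\cL$ are lines if and only if all atoms of $\cX$ are lines.

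This holds for type I, where a nonzero face contains a nonzero vector supported on one block, and for type II, where it contains a nonzero real vector. It holds for type III, where every plane meets a hyperplane of isotropic vectors nontrivially. It fails for types IV and V, which contain no matrix of rank one. Theorem \ref{pure} completes the proof.
\end{proof}

For sums of terms $B_iX_iB_i^*$, the two classifications coincide and take a simpler form.

\begin{corollary}\label{sums}
Let $\cL=\{\sum_{i=1}^kB_iX_iB_i^*\mid X_i=X_i^*\}$ and $V=\R[\,B_1,\dots,B_k\,]$. Then {\rm(\ref{eq})} holds for every $A\geqslant0$ if and only if $\cL$ is pure, and this happens exactly in the following cases.
\begin{enumerate}
\item[{\rm(a)}] $\cL=\{C_1X_1C_1^*+C_2X_2C_2^*\mid X_i=X_i^*\}$ for some complex matrices $C_1$ and $C_2$.
\item[{\rm(b)}] $\cL=\{CXC^*\mid X\text{ real symmetric}\}$ for some complex matrix $C$.
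\item[{\rm(c)}] $\cL\supseteq\cH(U)$ for some hyperplane $U$ of $V$.
\end{enumerate}
In particular, {\rm(\ref{eq})} holds for every $A\geqslant0$ when $k\leqslant2$.
\end{corollary}

\begin{proof}
The space $\cL$ is spanned by nonnegative definite matrices of rank one, and its largest face is $V$. If it is pure, then (\ref{form}) becomes $\cL=B\cX B^*+K\circ V$, and $\cX$ is spanned by matrices of rank one. This excludes types IV and V. Type I gives (a), with $K$ added to the range of each block. Type II gives (b), with $C=[\,B,\,N,\,iN\,]$ and $\R(N)=K$. Type III gives (c).

Conversely, (a) has the form (\ref{form}) of type I with $K=\R(C_1)\cap\R(C_2)$, and (c) has type III with $K=0$. In (b), let $R$ be the real span of the columns of $C$, so that $\cL$ is spanned by the $xx^*$ with $x\in R$. Put $K=R\cap iR$, and let the columns of $B$ be a real basis of a complement of $K$ in $R$. They are independent over $\C$ modulo $K$, and (\ref{form}) holds with type II.
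\end{proof}

With three terms, the ratio of the two sides of (\ref{eq}) is already unbounded. The example uses the familiar fact that a Lyapunov equation with a right-hand side of rank one can have a nonsingular solution.

\begin{example}
{\rm Let $m=2n$, and let $T$ be the upper triangular matrix of order $n$ with $\frac12$ on the diagonal and $1$ everywhere above it. Then $T+T^*=ee^*$, where $e$ is the vector of ones. Take
$$
B_1=\begin{bmatrix}I_n\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\I_n\end{bmatrix},\quad
B_3=\begin{bmatrix}I_n\\iI_n\end{bmatrix},\quad
F=\begin{bmatrix}I_n\\T\end{bmatrix},\quad
y=\begin{bmatrix}e\\e/2\end{bmatrix},
$$
and $A=FF^*$. Here $\cL=\{Z\in\CH m\mid Z_{12}+Z_{21}=0\}$. Any $Z\in\cS_1(A)$ has the form $FGF^*$ with $TG+GT^*=0$. As $T$ and $-T^*$ have no common eigenvalue, $G=0$. So the left-hand side of (\ref{eq}) is $n$. The right-hand side is $1$, because $A\equiv yy^*$ and $A\notin\cL$.}
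\end{example}

The theorem of \cite{T} also allows indefinite $A$. Among subspaces spanned by nonnegative definite matrices, this stronger statement singles out the expression $BXB^*$.

\begin{corollary}
Let $\cL$ be spanned by $\cL^+$. Then {\rm(\ref{eq})} holds for every Hermitian $A$ with $\cS_2(A)\neq\emptyset$ if and only if $\cL=\{BXB^*\mid X=X^*\}$ for some $B$.
\end{corollary}

\begin{proof}
Sufficiency is \cite[Theorem 5.1]{T}. For necessity, let $V$ be the largest face. By Theorem \ref{main}, the isotropic vectors span $V$. If $\cL\neq\cH(V)$, there are isotropic vectors $x,y$ and a form $Q\in\cQ$ with $x^*Qy\neq0$. The restriction of $Q$ to the plane $F=\spn(x,y)$ is nonsingular; let $A\in\cH(F)$ be its inverse. For $Z\in\cS_1(A)$, Lemma \ref{minus} shows that $Z\in\cL_F$ and that $ZA^\dag$ is idempotent of rank $r(Z)$. So
$$
r(Z)=\tr(ZA^\dag)=\tr(ZQ)=0,
$$
and the left-hand side of (\ref{eq}) is $2$. But $A-\lambda(xx^*+yy^*)$ is nonnegative definite of rank at most $1$ for a suitable real $\lambda$, so (\ref{eq}) fails.
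\end{proof}

Complex scalars are used in the dimension counts of Section 3 and in Lemma \ref{small}. We have not treated the corresponding problem in which both $A$ and $Z$ are restricted to real symmetric matrices.

\end{document}
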